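# Limits of Mahalanobis Projection under Open Set Label Shift: a Hierarchy of Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Résumé.** Sous l'open set label shift, la garantie connue pour le Distribution Feature Matching et sa variante de Mahalanobis contient un terme en $\varepsilon^{1/2}n^{-1/4}$, même si la nouvelle classe, de masse $\varepsilon$, est orthogonale aux sources. Pour le pire embedding borné, à conditionnement fixé, avec un nombre polynomial assez grand de classes et un échantillon cible infini, nous montrons que ce terme est optimal si l'on n'utilise que la moyenne de la cible. Il devient $\varepsilon^{1-1/(2p)}n^{-1/4}$ avec ses $p$ premiers moments ($p$ pair) et $\varepsilon n^{-1/4}$ sans restriction, aux logarithmes près.

**Mots-clés.** Label Shift, Quantification, Vitesses minimax, Robustesse

**Abstract.** Under open set label shift, the known guarantee for Distribution Feature Matching and its Mahalanobis variant contains a term $\varepsilon^{1/2}n^{-1/4}$, even when the new class is orthogonal to the sources. Here $\varepsilon$ is the mass of the new class and $n$ is the number of labelled points per class. We determine how far this term can be improved. Consider a worst-case bounded embedding with fixed conditioning, a large enough polynomial number of classes and an infinite target sample. Up to logarithms, the term is optimal among methods that use only the mean embedding of the target. The optimal term becomes $\varepsilon^{3/4}n^{-1/4}$ with the target covariance, $\varepsilon^{1-1/(2p)}n^{-1/4}$ with the first $p$ moments ($p$ even), and $\varepsilon n^{-1/4}$ without restriction. The upper bounds and the unrestricted lower bound also hold for finite target samples. For the Gaussian kernel we find the minimax rate up to logarithms, as a function of the overlap between the new class and the sources.

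**Keywords.** Label Shift, Quantification Learning, Minimax Rates, Robustness

## 1 Introduction

**Quantification** is the estimation of the class proportions of an unlabelled target sample from a labelled source sample. Under **open set label shift** [2, 4], the target is a mixture of the source classes and of a new class for which no example is available.

Dussap, Blanchard and Chérief-Abdellatif estimate the proportions by matching mean embeddings, in the Euclidean metric [2] or in a Mahalanobis metric [3]. Without a new class the error is of order $n^{-1/2}$. With a new class whose embedding is orthogonal to those of the sources, the method remains consistent, but its guarantee slows down to $n^{-1/4}$. This loss could come from the analysis, from the method or from the problem.

We know of no lower bound that decides between these explanations. The works [4, 11, 12] use irreducibility or separability conditions in place of orthogonality. Lecestre [8] allows any contamination, at the price of a bias that does not vanish with the sample size. Gerber et al. [5] allow an orthogonal misspecification in a two-class testing problem, and point out that their lower bounds do not capture its effect.

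Our main contribution is to separate the two factors of the slow term. With many classes, no estimator avoids $n^{-1/4}$ in the worst case. The factor $\varepsilon^{1/2}$ is the price of summarising the target by its mean, and each additional even moment improves it.

| Information used on the target | Optimal slow term | Largest $\varepsilon$ with error $n^{-1/2}$ (up to logarithms) |
|---|---|---|
| Mean | $\varepsilon^{1/2}(\log n/n)^{1/4}$ | $n^{-1/2}$ |
| Mean and covariance | $\varepsilon^{3/4}n^{-1/4}$ | $n^{-1/3}$ |
| $p$ or $p+1$ moments, $p$ even | $\varepsilon^{1-1/(2p)}n^{-1/4}$ | $n^{-p/(4p-2)}$ |
| Everything | $\varepsilon(\log(1/\varepsilon)/n)^{1/4}$ | $n^{-1/4}$ |

Table 1: **Root minimax risk for an orthogonal new class**, up to constants and an additive $O(\sqrt{\log n/n})$. The embedding is worst-case, the lower bound $\lambda$ on the Gram matrix is a small constant, and the target sample is infinite. There are $c=n^A$ classes with $A>p+1$ fixed, $n$ is large, and $\sqrt{\log c/n}\le\varepsilon\le1/2$.

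Several ingredients are classical. The fourth root is that of estimation over an $\ell_1$ ball [1], and the sensitivity of least squares to an orthogonal residual is well known in numerical analysis [13]. The Hölder factor $\varepsilon^{1-1/p}$ is familiar in robust mean estimation [7], and moment matching is a standard route to lower bounds [10]. Reweighted or trimmed embeddings are used in [6, 11] for a single mixture proportion. All proofs are in the appendices.

### 1.1 Notations

Let $\Phi:\mathcal X\to\mathcal F$ map into a separable Hilbert space, with $\|\Phi\|\le1$, and write $\Phi(\mathbb P)=\int\Phi\,d\mathbb P$. We observe $n\ge2$ points from each of $c\ge3$ distributions $\mathbb P_i$, and $m$ points from

$$\mathbb Q=\sum_{i=1}^c\alpha_i^*\mathbb P_i+\alpha_0^*\mathbb Q_0. \tag{$\mathcal{OSLS}$}$$

All points are independent, and hats denote empirical versions. We allow $m=\infty$, which means $\hat{\mathbb Q}=\mathbb Q$. The goal is to estimate $\alpha^*=(\alpha_i^*)_{i=1}^c$, which lies in $T=\{\alpha\in\mathbb R_+^c:\sum_i\alpha_i\le1\}$.

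Let $V=[\Phi(\mathbb P_1),\dots,\Phi(\mathbb P_c)]$, let $\Pi$ be the orthogonal projection on its range, and put $r=\alpha_0^*\Phi(\mathbb Q_0)$. Given $0<\lambda\le1$, $0<\varepsilon\le1/2$ and $0\le\eta\le\varepsilon$, we assume throughout that

$$\lambda_{\min}(V^\top V)\ge\lambda,\qquad \alpha_0^*\le\varepsilon,\qquad\|\Pi r\|\le\eta. \tag{$\mathcal A$}$$

An estimator has **order $p$** if it depends on the target only through the tensors $\int\Phi^{\otimes h}d\hat{\mathbb Q}$, $1\le h\le p$. It may use the whole source sample, $\Phi$, and the parameters in $(\mathcal A)$. Order $\infty$ means no restriction. We write $\mathcal R_p(\Phi)$ for the minimax value of $\mathbb E\|\hat\alpha-\alpha^*\|_2^2$ over estimators of order $p$ and instances satisfying $(\mathcal A)$. The identity map on the unit ball of $\mathbb R^{c+1}$ is denoted $\Phi_0$.

The rates involve

$$N=\lambda n,\qquad \rho=\frac{\varepsilon}{\sqrt\lambda},\qquad\bar\rho=\min(1,\rho),\qquad\sigma=\frac{\varepsilon}{\lambda\sqrt n}=\frac{\rho}{\sqrt N},$$

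$$\Gamma=\frac1\lambda\Big(\frac{\log c}{n}+\frac1m+\eta^2\Big),\qquad\Gamma_0=\frac1\lambda\Big(\frac1n+\frac1m+\eta^2\Big).$$

The symbols $\lesssim,\gtrsim$ hide universal constants, and a subscript $p$ allows dependence on $p$.

## 2 Distribution Feature Matching

The *soft*-DFM estimator of [2] minimises over $T$ the loss

$$\ell(\alpha)=\|\hat V\alpha-\Phi(\hat{\mathbb Q})\|^2 .$$

The *soft*-MDFM estimator of [3] inserts an operator $M$ inside the norm. It has order 1 whenever $M$ is computed from the source sample and $\Phi(\hat{\mathbb Q})$. This includes the optimal metric of [3, Theorem 3.3] with plugged-in DFM proportions. It has order 2 if $M$ also uses the target covariance.

By [2, Corollary 1], recalled as [3, Theorem 2.2], the error of *soft*-DFM at a fixed confidence level is at most of order

$$\frac1{\sqrt{\lambda_{\min}(\hat V^\top\hat V)}}\left(\sqrt{\frac{\log c}n}+\frac1{\sqrt m}+\|\Pi\Phi(\mathbb Q_0)\|+\sqrt{\varepsilon}\Big(\frac{\log c}{n}\Big)^{1/4}\right). \tag{1}$$

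When the empirical eigenvalue is of order $\lambda$, the last term contributes $\sigma\sqrt{\log c}$ to the squared error.

**Theoretical guarantees**

We first refine (1) to cover few as well as many classes. Put

$$\psi(\sigma)=\min\big\{c\sigma^2,\ \sigma\sqrt{\log(e+c\sigma)}\big\}.$$

**Theorem 2.1.** *For every $\Phi$, soft-DFM satisfies $\mathbb E\|\hat\alpha-\alpha^*\|_2^2\lesssim\Gamma+\psi(\sigma)$.*

### 2.1 A lower bound for every metric

For the lower bounds we assume

$$\sqrt{\frac{\log c}{n}}\le\varepsilon\le\lambda\sqrt{\frac n{\log c}},\qquad\text{equivalently}\qquad\sigma\sqrt{\log c}\le\min(1,\rho^2). \tag{$\mathcal H$}$$

Outside this range, $\sigma\sqrt{\log c}$ is either smaller than $\Gamma$ or larger than 1.

**Theorem 2.2.** *Assume $(\mathcal H)$, $\lambda\le1/256$ and $m=\infty$. Then, even for $\eta=0$,*

$$\mathcal R_1(\Phi_0)\gtrsim\psi(\sigma).$$

Thus no estimator of order 1 improves the slow term of *soft*-DFM, whatever metric it learns from the source. The fourth root appears once $c\gtrsim\lambda\sqrt n/\varepsilon$. When $c\ge\sigma^{-2}$, even the factor $(\log c)^{1/4}$ in (1) is necessary. In our construction $\lambda_{\min}(\hat V^\top\hat V)\ge\lambda/4$ with probability at least $1-ce^{-n/8}$, so the empirical eigenvalue in (1) does not affect this comparison.

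We take $m=\infty$ because exact real-valued moments of a finite sample can encode the whole sample. If a $T$-valued estimator is a fixed continuous function of the target moments, the lower bound passes to all large $m$ by dominated convergence.

## 3 Higher Moments of the Target

When $\eta=0$, the proportions are identified by the $c$ equations $\langle\Phi(\mathbb P_i),r\rangle=0$, each known up to an error $\varepsilon/\sqrt n$. To limit the accumulation of these errors, we use the fact that the new class is a part of the target. Up to sampling error, $r$ belongs to

$$Z=\Big\{\int\omega\,\Phi\,d\hat{\mathbb Q}\ :\ 0\le\omega\le1,\ \int\omega\,d\hat{\mathbb Q}\le\varepsilon\Big\}.$$

For even $p$, Hölder's inequality gives

$$Z\subset Z_p:=\Big\{z\ :\ |\langle g,z\rangle|\le\varepsilon^{1-1/p}\Big(\int\langle g,\Phi\rangle^pd\hat{\mathbb Q}\Big)^{1/p}\ \ \forall g\in\mathcal F\Big\}.$$

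The set $Z_p$ depends only on the $p$-th moment. In particular, $Z_2$ is the Mahalanobis ball of radius $\sqrt\varepsilon$ for the second-moment operator of the target. We use it to constrain the residual, and keep the Euclidean loss.

Split each source class into two halves, and set $w=\sqrt p\,\varepsilon^{1-1/p}$ and $t^2=\sqrt\lambda\,\sigma w+1/n$.

1. Choose a maximal $t$-separated subset $\mathcal N$ of $Z_p$.
2. For each $z\in\mathcal N$, let $\beta_z$ be the *soft*-DFM estimate computed from the first half, with $\Phi(\hat{\mathbb Q})-z$ in place of $\Phi(\hat{\mathbb Q})$.
3. Return the $\beta_z$ that minimises the loss $\ell$ computed from the second half.

**Theorem 3.1.** *For every $\Phi$ and every even $p\ge2$, this estimator has order $p$ and satisfies*

$$\mathbb E\|\hat\alpha-\alpha^*\|_2^2\lesssim\Gamma+\sqrt p\,\sigma\rho\,\varepsilon^{-1/p}=\Gamma+\frac{\sqrt p\ \varepsilon^{2-1/p}}{\lambda^{3/2}\sqrt n}.$$

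*For $p=2\lceil\log(1/\varepsilon)\rceil$, the bound is of order $\Gamma+\sigma\rho\sqrt{\log(1/\varepsilon)}$.*

Our main theorem shows that every exponent in this family is optimal.

**Theorem 3.2.** *Assume $(\mathcal H)$. The following bounds hold for every $\eta$, including $\eta=0$.*

*(i) For each even $p\ge2$ there are $\lambda_p,C_p>0$ such that, if $\lambda\le\lambda_p$, $c\ge C_pn^{p+1}$ and $m=\infty$, then*

$$\mathcal R_p(\Phi_0)\ge\mathcal R_{p+1}(\Phi_0)\gtrsim_p\sigma\min\big(1,\rho\,\varepsilon^{-1/p}\big).$$

*(ii) If $\lambda\le1/256$, then for every $m$,*

$$\mathcal R_\infty(\Phi_0)\gtrsim\min(1,\Gamma_0)+\min(c\sigma^2,\sigma\bar\rho).$$

*If moreover $c\ge Cn$ for a universal constant $C$, then $\mathcal R_\infty(\Phi_0)\gtrsim\sigma\bar\rho\sqrt{\log(1/\varepsilon)}$.*

Table 1 follows from Theorems 2.1, 2.2, 3.1 and 3.2. Part (ii) matches the upper bounds in all of $n,m,c,\lambda,\varepsilon,\eta$, up to logarithms. With many classes, the slow term in (1) is therefore optimal among all estimators when $\varepsilon\ge\sqrt\lambda$. Below this threshold it can be multiplied by $(\varepsilon/\sqrt\lambda)^{1/2}$, and by nothing smaller, again up to logarithms.

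**Trimmed feature matching**

The search over $\mathcal N$ can take exponential time. For a moderate number of classes and finite $m$, one least squares fit and two convex quadratic programs suffice. Let $\hat\Pi$ be the projection on the range of $\hat V$, and define

$$\hat r=\operatorname{Proj}_Z\big((I-\hat\Pi)\Phi(\hat{\mathbb Q})\big),\qquad\hat\alpha_{\rm trim}\in\arg\min_{\alpha\in T}\|\hat V\alpha-\Phi(\hat{\mathbb Q})+\hat r\|.$$

**Theorem 3.3.** *For every $\Phi$, if $c\le N^{3/4}$, then*

$$\mathbb E\|\hat\alpha_{\rm trim}-\alpha^*\|_2^2\lesssim\Gamma+\sigma\rho\sqrt{\log(1/\varepsilon)}.$$

For example, fix $\lambda\le1/256$ and take $c=\lfloor N^{3/4}\rfloor$, $\varepsilon=n^{-1/4}$ and $\eta=0$. For $\Phi_0$, every estimator of order 1 has worst-case error at least of order $n^{-3/8}$ when given the exact target mean. The trimmed estimator has error $O(\sqrt{\log n/n})$ as soon as $m\ge n$.

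## 4 The Gaussian Kernel

The lower bounds above use negative inner products. The Gaussian kernel recommended in [2, 3] is non-negative, and this lowers the noise level from $\sigma$ to

$$\sigma_+=\frac{\sqrt{\varepsilon\eta}}{\lambda\sqrt n}.$$

**Theorem 4.1.** *(i) If $\langle\Phi(x),\Phi(x')\rangle\ge0$ for all $x,x'$, then soft-DFM has risk $\lesssim\Gamma+\psi(\sigma_+)$. The estimator of Theorem 3.1, with $\sigma_+$ in the definition of $t$, has risk $\lesssim\Gamma+\sqrt p\,\sigma_+\rho\,\varepsilon^{-1/p}$.*

*(ii) Let $\Phi$ be the feature map of a Gaussian kernel, in any dimension and with any bandwidth. If $\lambda\le1/256$, then for every $m$,*

$$\mathcal R_\infty(\Phi)\gtrsim\min\big\{1,\ \Gamma_0+\min(c\sigma_+^2,\sigma_+\bar\rho)\big\}.$$

Condition $(\mathcal H)$ is not needed here, and the two parts determine the minimax risk within a factor $O(\log(c/\varepsilon))$.

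The slow term vanishes with the overlap $\eta$, but more slowly than the bias. Take $\lambda,\varepsilon$ fixed, $c=m=n$ and $\eta=n^{-1/2}$. The bias is then no larger than the sampling error $n^{-1/2}$, yet the minimax error is $n^{-3/8}$ up to logarithms.

Three questions remain open: the remaining logarithmic factors, the number of classes really needed in Theorem 3.2(i), and a polynomial-time version of Theorem 3.1 for all $c$.

## Appendix A. Upper bounds

Let $\hat V$ be computed from $n'\ge n/3$ points per class, and put

$$E=\hat V-V,\quad D=\max_i\|Ee_i\|,\quad\zeta=\Phi(\hat{\mathbb Q})-\Phi(\mathbb Q),\quad\Delta=D+\|\zeta\|,\quad\xi=E^\top r.$$

McDiarmid's inequality gives $\|Ee_i\|\le(1+\sqrt{2x})/\sqrt{n'}$ with probability at least $1-e^{-x}$. Also $\mathbb E\|\zeta\|^2\le1/m$ and $\|E\|_{\rm op}^2\le\sum_i\|Ee_i\|^2$. Hence

$$\mathbb E\Delta^2+\eta^2\lesssim\lambda\Gamma,\qquad(\mathbb E\|E\|_{\rm op}^8)^{1/4}\lesssim c/n. \tag{2}$$

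The $\xi_i$ are independent and centred. By Hoeffding's lemma, $\mathbb Ee^{s\xi_i}\le e^{vs^2/2}$ with $v=3\lambda^2\sigma^2$.

**Lemma A.1.** *Let $\Xi(u)=2\langle\xi,u\rangle-\lambda\|u\|_2^2/16$. If $\alpha,\beta\in T$ and $\ell(\alpha)\le\ell(\beta)$, then*

$$\lambda\|\alpha-\alpha^*\|_2^2\le25\|V(\beta-\alpha^*)\|^2+24\Delta^2+40\eta^2+8\,\Xi(\alpha-\beta).$$

*Proof.* Put $u=\alpha-\beta$, $x=\|V(\alpha-\alpha^*)\|$ and $y=\|V(\beta-\alpha^*)\|$. We have $\ell(\alpha)=\|h(\alpha)-r\|^2$, where $h(\alpha)=V(\alpha-\alpha^*)+E\alpha-\zeta$. Therefore

$$\|h(\alpha)\|^2\le\|h(\beta)\|^2+2\eta(x+y)+2\langle\xi,u\rangle.$$

Now $\|h(\alpha)\|^2\ge x^2/2-\Delta^2$, $\|h(\beta)\|^2\le2y^2+2\Delta^2$, and $2\eta(x+y)\le x^2/4+y^2+5\eta^2$. This gives

$$x^2/4\le3y^2+3\Delta^2+5\eta^2+2\langle\xi,u\rangle.$$

Conclude with $\lambda\|u\|_2^2/16\le(x^2+y^2)/8$ and $\lambda\|\alpha-\alpha^*\|_2^2\le x^2$. ∎

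**Proof of Theorem 2.1.** Apply the lemma with $\beta=\alpha^*$. Since $\|u\|_1\le2$, for every $s\ge0$,

$$\Xi(u)\le4s+\frac{16}\lambda\sum_i(|\xi_i|-s)_+^2 .$$

Integrating the tail gives $\mathbb E(|\xi_i|-s)_+^2\le4ve^{-s^2/(2v)}$. The choices $s=0$ and $s^2=2v\log(e+c\sigma)$ together yield $\mathbb E\,\Xi(u)\lesssim\lambda\psi(\sigma)$. Conclude with (2). ∎

We need two more facts. First, there is $\tilde r\in Z$, independent of the source sample, with

$$\mathbb E\|\tilde r-r\|^2\le4/m. \tag{3}$$

For $m=\infty$, take $\omega=\alpha_0^*\,d\mathbb Q_0/d\mathbb Q$. Otherwise let $I_0$ index the target points drawn from $\mathbb Q_0$. Give them weight $\min(1,\varepsilon m/|I_0|)$ and the other points weight 0, averaging weights over coinciding points. Then

$$\|\tilde r-r\|\le\Big\|\frac1m\sum_{j\in I_0}\Phi(x_j)-r\Big\|+\Big|\frac{|I_0|}m-\alpha_0^*\Big|,$$

and each term has second moment at most $1/m$.

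Second, let $\beta_z$ minimise $\|\hat V\beta-\Phi(\hat{\mathbb Q})+z\|$ over $T$. The value at $\alpha^*$ is at most $\Delta+\|z-r\|$, so $\|\hat V(\beta_z-\alpha^*)\|$ is at most twice this quantity. Hence, for every $z$,

$$\|V(\beta_z-\alpha^*)\|\le4\Delta+2\|z-r\|. \tag{4}$$

**Proof of Theorem 3.1.** Let $z_1,\dots,z_K\in Z_p$ be $t$-separated, and let $g$ be a standard Gaussian vector of their span. Sudakov's inequality [9] states that $t\sqrt{\log K}\lesssim\mathbb E_g\max_k\langle g,z_k\rangle$. By the definition of $Z_p$ and Jensen's inequality,

$$\mathbb E_g\max_k\langle g,z_k\rangle\le\varepsilon^{1-1/p}\Big(\int\mathbb E_g\langle g,\Phi\rangle^pd\hat{\mathbb Q}\Big)^{1/p}\le w .$$

So $\mathcal N$ is finite and $\log|\mathcal N|\lesssim w^2/t^2$.

By maximality, some $z^\circ\in\mathcal N$ is within distance $t$ of $\tilde r$. Put $\beta^\circ=\beta_{z^\circ}$. Applying (2)–(4) to the first half gives

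$$\mathbb E\|V(\beta^\circ-\alpha^*)\|^2\lesssim\lambda\Gamma+t^2.$$

Condition on the first half and on the target sample with its hidden labels. Then $\beta^\circ$ and all the $\beta_z$ are fixed. Let $\xi$ refer to the second half. For $s=\lambda/(32v)$ and any fixed $u$,

$$\mathbb Ee^{s\Xi(u)}\le\exp\big((2s^2v-s\lambda/16)\|u\|_2^2\big)=1 .$$

Consequently

$$\mathbb E\max_{z\in\mathcal N}\Xi(\beta_z-\beta^\circ)\le s^{-1}\log|\mathcal N|\lesssim\lambda\sigma^2w^2/t^2 .$$

Lemma A.1 with $\beta=\beta^\circ$ now gives

$$\lambda\,\mathbb E\|\hat\alpha-\alpha^*\|_2^2\lesssim\lambda\Gamma+t^2+\lambda\sigma^2w^2/t^2\lesssim\lambda\Gamma+\sqrt\lambda\,\sigma w .$$

For $p=2\lceil\log(1/\varepsilon)\rceil$ we have $\varepsilon^{-1/p}\le\sqrt e$, which gives the last claim. ∎

**Proof of Theorem 3.3.** Let $\Omega=\{\|E\|_{\rm op}\le\sqrt\lambda/2\}$. By (2), its complement has probability $\lesssim(c/N)^4\le1/N$, and so contributes $\lesssim\Gamma$ to the risk.

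On $\Omega$, both $V$ and $\hat V$ have rank $c$. For matrices of equal rank, Wedin's inequality [13] gives

$$\|\hat V^+-V^+\|_{\rm op}\le2\|\hat V^+\|_{\rm op}\|V^+\|_{\rm op}\|E\|_{\rm op}\le4\|E\|_{\rm op}/\lambda .$$

Put $r_\perp=r-\Pi r$ and $g=(V^+)^\top E^\top r_\perp$. We have $\hat\Pi r_\perp=(\hat V^+)^\top E^\top r_\perp$ and

$$\hat z:=(I-\hat\Pi)\Phi(\hat{\mathbb Q})=r-\hat\Pi r+(I-\hat\Pi)(\zeta-E\alpha^*).$$

Thus $\hat z=\tilde r-g+f$, where

$$\|f\|\le\|r-\tilde r\|+\eta+\Delta+4\varepsilon\|E\|_{\rm op}^2/\lambda .$$

By (2), (3) and $c\le N^{3/4}$, we get $\mathbb E\|f\|^2\mathbf 1_\Omega\lesssim\lambda\Gamma+\varepsilon^2/\sqrt N$.

Since $\hat r$ is the projection of $\hat z$ on the closed convex set $Z$, which contains $\tilde r$, we have $\|\hat r-\tilde r\|^2\le\langle\hat z-\tilde r,\hat r-\tilde r\rangle$. Hence

$$\|\hat r-\tilde r\|^2\le4\sup_{z\in Z}|\langle g,z\rangle|+\|f\|^2 .$$

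The vector $g$ is independent of the target. For fixed $x$, the variable $\langle g,\Phi(x)\rangle=\langle E^\top r_\perp,V^+\Phi(x)\rangle$ is sub-Gaussian with variance proxy $\varepsilon^2/N$. Using $Z\subset Z_p$ with $p=2\lceil\log(1/\varepsilon)\rceil$, we obtain

$$\mathbb E\sup_{z\in Z}|\langle g,z\rangle|\lesssim\varepsilon^2\sqrt{\log(1/\varepsilon)/N}.$$

Finally $\varepsilon^2/\sqrt N=\lambda\sigma\rho$, and (4) with $z=\hat r$ concludes. ∎

**Proof of Theorem 4.1(i).** The function $\langle\Phi(\cdot),r\rangle$ takes values in $[0,\varepsilon]$, and its mean under $\mathbb P_i$ is $\langle\Phi(\mathbb P_i),\Pi r\rangle\le\eta$. Its variance is therefore at most $\varepsilon\eta$. If $\eta=0$, then $\xi=0$ and $\Xi\le0$. Otherwise Bernstein's inequality gives

$$\Pr(|\xi_i|>s)\le2\exp\Big(-\frac{3n'}{8\varepsilon}\min(s^2/\eta,\,s)\Big).$$

Clip each $\xi_i$ to $[-\eta,\eta]$ and centre it. The resulting vector $\xi'$ has independent sub-Gaussian coordinates with variance proxy $\lesssim\varepsilon\eta/n=\lambda^2\sigma_+^2$.

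The part removed by clipping has tail at most $2e^{-3n's/(8\varepsilon)}$, so $\mathbb E\|\xi-\xi'\|_\infty\lesssim\varepsilon\log c/n\le\lambda\Gamma$. For $\|u\|_1\le2$, replacing $\xi$ by $\xi'$ changes $\Xi(u)$ by at most $4\|\xi-\xi'\|_\infty$. The proofs of Theorems 2.1 and 3.1 then apply with $v$ of order $\lambda^2\sigma_+^2$. ∎

## Appendix B. Lower bounds for $\Phi_0$

### B.1 Two reductions

Instances are indexed by $\theta\in[B]^k$, with $B\ge2$. Two indices are *neighbours* if they differ in one coordinate. The first lemma is the usual combination of the methods of Assouad and Fano.

**Lemma B.1.** *Suppose that $kB$ of the classes are labelled $(j,l)\in[k]\times[B]$. Suppose that their proportions are all given by $a\mathbf 1\{\theta_j=l\}$, or all by $a\mathbf 1\{\theta_j\ne l\}$. If the Kullback–Leibler divergence between the laws of the estimator's input at any two neighbours is at most $(\log B)/16$, then its maximal risk is at least $ka^2/8$.*

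*Proof.* Draw $\theta$ uniformly and condition on all coordinates except $\theta_j$. Any guess of $\theta_j$ is wrong with probability at least $1/4$. For $B=2$ this follows from Pinsker's inequality. For $B\ge3$, Fano's inequality gives $1-1/16-\log2/\log3>1/4$.

The $B$ possible vectors of proportions in block $j$ are at mutual distance $\sqrt2a$. If the one nearest to the estimate is wrong, the squared error in that block is at least $a^2/2$. Sum over $j$. ∎

The second lemma enforces exact orthogonality by tilting every source in one common direction. Let $e_0,\dots,e_c$ be the canonical basis of $\mathbb R^{c+1}$. For $I\subset[c-1]$, identify $\mathbb R^I$ with the span of $(e_i)_{i\in I}$.

**Lemma B.2.** *Let $\alpha(\theta)\in\mathbb R_+^I$ and $\bar\alpha\in\mathbb R^I$. Let $S_i$ ($i\in I$) and $U_\theta$ be positive measures on the unit ball of $\mathbb R^I$. Assume:*

*(a) $\|\alpha(\theta)\|_1$ and $\langle\alpha(\theta),\alpha(\theta)-\bar\alpha\rangle$ do not depend on $\theta$, with $\|\alpha(\theta)\|_1\le1/2$ and $\|\alpha(\theta)-\bar\alpha\|_\infty\le\varepsilon/(8\lambda)$.*

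*(b) $S_i$ has mass at most $1/2$ and first moment $\sqrt\lambda e_i$. The measure $U_\theta$ has mass at most $\varepsilon/2$ and first moment $-\sqrt\lambda(\alpha(\theta)-\bar\alpha)$.*

*Put $\mu_\theta=\sum_i\alpha_i(\theta)S_i+U_\theta$. Then there are instances satisfying $(\mathcal A)$ with $\eta=0$, with proportions $\alpha(\theta)$ on $I$, such that:*

- *on the complement of $\{0\}$, the measure $\mathbb Q-\mu_\theta$ does not depend on $\theta$;*
- *the divergence between the source samples at $\theta$ and $\theta'$ is at most $16\|\alpha(\theta)-\alpha(\theta')\|_2^2/\sigma^2$.*

*Proof.* Let $t_i=2\lambda(\alpha_i(\theta)-\bar\alpha_i)/\varepsilon$, so that $|t_i|\le1/4$. Take $\alpha_0^*=\varepsilon$ and

$$\mathbb P_i=S_i+\Big(\frac14+\frac{t_i}2\Big)\delta_{e_0}+\Big(\frac14-\frac{t_i}2\Big)\delta_{-e_0}+(\cdots)\delta_0,\qquad\varepsilon\mathbb Q_0=U_\theta+\frac\varepsilon2\delta_{e_0}+(\cdots)\delta_0 .$$

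Here and below, $(\cdots)\delta_0$ carries the remaining mass. For $i\notin I$ let $\mathbb P_i=\delta_{e_i}$. Class $c$ receives proportion $1-\varepsilon-\|\alpha(\theta)\|_1$, and the other classes outside $I$ receive 0.

For $i\in I$ we have $\Phi_0(\mathbb P_i)=\sqrt\lambda e_i+t_ie_0$, so $V^\top V\succeq\lambda I_c$. Moreover

$$r=\frac\varepsilon2e_0-\sqrt\lambda(\alpha(\theta)-\bar\alpha)$$

is orthogonal to every column of $V$, by the choice of $t_i$.

The masses of $\mathbb Q$ at $\pm e_0$ and $e_c$ depend only on $\sum_i\alpha_i(\theta)$ and $\sum_i\alpha_i(\theta)t_i$. Both are constant by (a). Finally, the divergence for one point of class $i$ is at most the $\chi^2$ divergence, which is at most $4(t_i-t_i')^2$. Sum over points and classes. ∎

By (b), the first moment of $\mu_\theta$ is always $\sqrt\lambda\bar\alpha$. Suppose now that for all neighbours,

$$\|\alpha(\theta)-\alpha(\theta')\|_2^2\le4a^2,\qquad a\le\sigma\sqrt{\log B}/32 . \tag{5}$$

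For proportions of the form required in Lemma B.1, the two lemmas give the risk bound $ka^2/8$ in two situations:

- for estimators of order $q$ with $m=\infty$, if the moments of $\mu_\theta$ of orders $2,\dots,q$ do not depend on $\theta$;
- for all estimators and all $m$, if $\mu_\theta$ does not depend on $\theta$.

Since $\log c>1$, condition $(\mathcal H)$ implies

$$N\ge1,\qquad\rho\ge N^{-1/2},\qquad1/N\le\sigma<\min(1,\rho^2)\le\bar\rho. \tag{6}$$

In B.2 and B.3 we take $I=[k]\times[B]$ with $B\le c$, and $a=\sigma\sqrt{\log B}/32$. Then (5) holds, and

$$a\le\min(1,\rho^2)/32\le\bar\rho/32\le\varepsilon/(8\lambda).$$

### B.2 Proof of Theorem 2.2

Take $B=\max(2,\lfloor c\sigma\rfloor)\le c-1$ and $k=\min(\lfloor(c-1)/B\rfloor,\lfloor1/(2a)\rfloor)\ge1$. Set

$$\alpha_{j,l}(\theta)=a\mathbf 1\{\theta_j=l\},\quad\bar\alpha=0,\quad S_i=\tfrac12\delta_{2\sqrt\lambda e_i},\quad U_\theta=\tfrac\varepsilon2\delta_{-2\alpha(\theta)/\rho}.$$

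The last atom lies in the unit ball because $\|\alpha(\theta)\|_2^2=ka^2\le a/2\le\rho^2/4$. Conditions (a) and (b) hold, so

$$\mathcal R_1(\Phi_0)\gtrsim ka^2\gtrsim\min\Big(\frac{c\sigma^2\log B}B,\ \sigma\sqrt{\log B}\Big).$$

This is $\gtrsim c\sigma^2$ if $c\sigma<3$, and $\gtrsim\sigma\sqrt{\log(e+c\sigma)}$ otherwise. ∎

For $i\in I$, the $e_i$-coordinate of $\Phi_0(\hat{\mathbb P}_i)$ is $2\sqrt\lambda\,\mathrm{Bin}(n,1/2)/n$. It is at least $\sqrt\lambda/2$ with probability at least $1-e^{-n/8}$, and no other column has an $e_i$-coordinate. This proves the claim of Section 2.1 on the empirical Gram matrix.

### B.3 Proof of Theorem 3.2(ii)

The term $\min(1,\Gamma_0)$ is obtained in Appendix C. Put $k_0=\lfloor\bar\rho/(4a)\rfloor\ge1$.

*First family.* Let $\bar\alpha$ have all coordinates equal to $a$, and set

$$\alpha_{j,l}(\theta)=a\mathbf 1\{\theta_j\ne l\},\qquad S_i=\sqrt\lambda\,\delta_{e_i},\qquad U_\theta=a\sqrt\lambda\sum_j\delta_{e_{j,\theta_j}}.$$

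Then $\mu_\theta=a\sqrt\lambda\sum_{i\in I}\delta_{e_i}$ is constant. Lemma B.2 applies if $kBa\le1/2$, $ka\le\rho/2$ and $kB<c$.

The choice $B=2$, $k=\min(\lfloor(c-1)/2\rfloor,k_0)$ gives the bound $\min(c\sigma^2,\sigma\bar\rho)$.

When $c\ge Cn$, we may also take $B=\lfloor2/\bar\rho\rfloor$ and $k=k_0$, since by (6) we have $B\le2\sqrt N$ and $kB\le1/(2a)\lesssim n$. This gives the bound $\sigma\bar\rho\sqrt{\log(2/\bar\rho)}$.

*Second family.* Let $c\ge Cn$, $B=\lfloor1/(4\sqrt\lambda)\rfloor\le\sqrt n$ and $k=k_0$. Then $kB\lesssim\rho/(\sigma\sqrt\lambda)=\sqrt n$. Take $\alpha_{j,l}(\theta)=a\mathbf 1\{\theta_j=l\}$, $\bar\alpha=0$, and

$$S_{j,l}=\sqrt\lambda\Big(\sum_{l'=1}^B(\delta_{e_{j,l'}}+\delta_{-e_{j,l'}})-\delta_{-e_{j,l}}\Big),\qquad U_\theta=a\sqrt\lambda\sum_j\delta_{-e_{j,\theta_j}}.$$

Conditions (a) and (b) hold, and $\mu_\theta=a\sqrt\lambda\sum_{i\in I}(\delta_{e_i}+\delta_{-e_i})$ is constant. This gives the bound $\sigma\bar\rho\sqrt{\log(1/\lambda)}$.

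We conclude with $\log(1/\varepsilon)\le\log(1/\bar\rho)+\frac12\log(1/\lambda)$. ∎

### B.4 Proof of Theorem 3.2(i)

As in B.2, the new class hides the change of mean by putting mass along a line that depends on $\theta$. Higher moments would reveal this line, so we add auxiliary classes whose proportions cancel them. Put $q=p+1$ and index instances by $\theta\in\{-1,1\}^k$.

**Step 1: signed measures with one non-zero moment.** By invertibility of Vandermonde matrices, there are finitely supported signed measures $\nu_0=\delta_0,\nu_1,\dots,\nu_q$ on $[-1/q,1/q]$ with

$$\int x^hd\nu_l=\mathbf 1\{h=l\}\qquad(0\le h\le q).$$

Let $K=\max_l\|\nu_l\|_{TV}^q\ge1$, which depends only on $p$. For a signed measure $\nu$, let $\nu^\sharp$ be the sum of $|\nu|$ and its reflection through 0. It is symmetric, has mass $2\|\nu\|_{TV}$, and satisfies $\nu^\sharp\pm\nu\ge0$.

For a vector $d$ in the unit ball, let $\nu[d]$ be the image of $\nu_1$ under $x\mapsto xd$. It has mass 0, first moment $d$, and zero moments of orders $2,\dots,q$.

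Let $Y$ have law proportional to $\nu_1^\sharp+\nu_1$, and put $z_h=\mathbb EY^h$. Then $z_1\ge1/(2K)$, $z_h=0$ for odd $h\in[3,q]$, and $0\le z_h\le1$ for even $h$.

**Step 2: parameters.** For a small $\kappa=\kappa(p)>0$, set

$$\varrho=\min(1,\rho\varepsilon^{-1/p}),\quad a=\kappa^2\sigma,\quad k=\lfloor\kappa\varrho/a\rfloor,\quad y=\frac{4a}{\rho z_1},\quad L=\lceil4K^2/\rho^2\rceil .$$

Let $\mathcal G$ be the set of multi-indices $\gamma\in\mathbb N^k$ whose degree $|\gamma|$ is even and lies in $[2,p]$. Put

$$w_\gamma=2K\varepsilon\,y^{|\gamma|}z_{|\gamma|}.$$

By (6) we have $k\ge1$, $ka\le\kappa$, $ky\le8K\kappa\varepsilon^{-1/p}$, and $ky^2\le64K^2\kappa^3\le1$. There are at most $k^h$ multi-indices of degree $h$, and at most $k^{h-1}$ of them have $\gamma_j\ge1$ for a given $j$. For $\kappa$ and $\lambda_p$ small enough, it follows that

$$\sum_{\gamma\in\mathcal G}w_\gamma\le2K\sum_{h=2}^p(8K\kappa)^h\varepsilon^{1-h/p}\le\frac14, \tag{7}$$

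$$\sum_{\gamma:\gamma_j\ge1}w_\gamma^2\le2pK^2\varepsilon^2y^2\le128pK^4\lambda a^2\le a^2. \tag{8}$$

**Step 3: classes and proportions.** The classes of $I$ come in pairs $(j,+),(j,-)$, each with a weight $a_j$ and a sign $x_j(\theta)$.

- There are $k$ *main* pairs $j\in[k]$, with $a_j=a$ and $x_j=\theta_j$.
- There are *auxiliary* pairs $j=(\gamma,l)\in\mathcal G\times[L]$, with $a_j=w_\gamma/L$ and $x_j=\theta^\gamma=\prod_i\theta_i^{\gamma_i}$.

By (6), $k,L\lesssim_pn$. Hence $|I|\lesssim_pn^{p+1}$, and $|I|<c$ for $C_p$ large enough.

Put $\alpha_{j,\pm}(\theta)=a_j\mathbf 1\{x_j=\pm1\}$ and $\bar\alpha_{j,\pm}=a_j/2$. Define $f_j,d_j$ by $e_{j,\pm}=f_j\pm d_j$. Then

$$\alpha(\theta)-\bar\alpha=\sum_ja_jx_jd_j,\qquad\langle\alpha(\theta),\alpha(\theta)-\bar\alpha\rangle=\tfrac12\sum_ja_j^2 .$$

By (7), the total weight $\sum_ja_j$ is at most $1/2$. By (8), every $a_j$ is at most $a\le\kappa^2\varepsilon/\lambda$. So (a) holds. Flipping $\theta_j$ changes $\alpha(\theta)$ by at most $2a^2+2\sum_{\gamma_j\ge1}w_\gamma^2/L\le4a^2$ in squared norm. So (5) holds for small $\kappa$.

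**Step 4: measures.** For $\gamma\in\mathcal G$, let $\pi_\gamma$ be the image of $\nu_{\gamma_1}\otimes\dots\otimes\nu_{\gamma_k}$ under $u\mapsto\sum_{j\le k}u_jd_j$. At most $p$ factors differ from $\delta_0$, so $\pi_\gamma$ is carried by the unit ball and has total variation at most $K$. In the coordinates $u$,

$$\int u^{\gamma'}d\pi_\gamma=\mathbf 1\{\gamma'=\gamma\}\qquad(|\gamma'|\le q). \tag{9}$$

In particular, its mass and first moment vanish. Define

$$S_{j,\pm}=\sqrt\lambda\big(\delta_{f_j}+\nu[d_j]^\sharp\pm\nu[d_j]\big)+\begin{cases}0&j\text{ main},\\(\pi_\gamma^\sharp\mp\pi_\gamma)/(8K)&j=(\gamma,l).\end{cases}$$

This measure is positive, has first moment $\sqrt\lambda e_{j,\pm}$, and has mass at most $\sqrt\lambda(1+2K)+1/4\le1/2$.

Let $\Lambda_\theta$ be the law of $-yY\sum_{j\le k}\theta_jd_j$. It is carried by the unit ball because $ky^2\le1$. With $g_\gamma=L^{-1/2}\sum_ld_{(\gamma,l)}$, which has norm $1/\sqrt2$, define

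$$U_\theta=\frac\varepsilon4\Lambda_\theta+\sqrt{\frac\lambda L}\sum_{\gamma\in\mathcal G}w_\gamma\big(\nu[g_\gamma]^\sharp-\theta^\gamma\nu[g_\gamma]\big).$$

This measure is positive. By (7), its mass is at most $\varepsilon/4+(K/2)\sqrt{\lambda/L}\le\varepsilon/2$. Since $\varepsilon yz_1/4=\sqrt\lambda a$, its first moment is $-\sqrt\lambda\sum_ja_jx_jd_j$, where the sum runs over all pairs. So (b) holds.

**Step 5: moment matching.** Up to measures that do not depend on $\theta$ and multiples of measures $\nu[d]$, the measure $\mu_\theta$ equals

$$\frac\varepsilon4\Lambda_\theta-\frac1{8K}\sum_{\gamma\in\mathcal G}w_\gamma\theta^\gamma\pi_\gamma=\frac\varepsilon4\Big(\Lambda_\theta-\sum_{\gamma\in\mathcal G}y^{|\gamma|}z_{|\gamma|}\theta^\gamma\pi_\gamma\Big).$$

This measure is carried by the span of $d_1,\dots,d_k$. For $2\le|\gamma|\le q$ we have

$$\int u^\gamma d\Lambda_\theta=(-y)^{|\gamma|}z_{|\gamma|}\theta^\gamma .$$

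This vanishes in odd degree, and in even degree it is cancelled by (9). Hence the moments of $\mu_\theta$ of orders $2,\dots,q$ do not depend on $\theta$. We conclude that $\mathcal R_q(\Phi_0)\ge ka^2/8\gtrsim_p\sigma\varrho$. ∎

## Appendix C. Lower bounds for the Gaussian kernel

We first work with an ideal feature map, whose values are 0 and finitely many orthonormal vectors. Each family below is finite and satisfies $\lambda_{\min}(V^\top V)>\lambda$, together with either $r=0$ or $\|\Pi r\|<\eta$.

To transfer such a family to the Gaussian kernel, replace the orthonormal atoms by points at mutual distance at least $R$. Replace $\delta_0$ by the uniform law on a segment of length $R$. As $R\to\infty$, all inner products of the embeddings converge to the ideal ones, so $(\mathcal A)$ holds for large $R$. Divergences are unchanged, because the replacement measures are mutually singular.

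Classes that are not specified are $\mathbb P_i=\delta_{e_i}$, with proportion 0.

**The term $\Gamma_0$.** Each of the following pairs of instances has proportions at distance at least $2h$, with $h\le1/4$. If the divergence between the data is at most a small constant, Le Cam's two-point argument gives a risk $\gtrsim h^2$.

For the first two pairs, take $\alpha_0^*=0$, $\alpha_1^*=1-\alpha_2^*=1/2\pm h$, and

$$\mathbb P_i=(\tfrac12+v_i)\delta_{e_1}+(\tfrac12-v_i)\delta_{e_2}\qquad(i=1,2).$$

1. Let $v_1=\sqrt\lambda/\alpha_1^*$ and $v_2=-\sqrt\lambda/\alpha_2^*$. The targets coincide, and the source divergence is $\lesssim n\lambda h^2$.
2. Let $v_1=-v_2=2\sqrt\lambda$. The sources coincide, and the target divergence is $\lesssim m\lambda h^2$.

In both cases $|v_i|\le1/4$. The upper $2\times2$ block of $V$ has determinant $v_1-v_2\ge4\sqrt\lambda$ and squared Frobenius norm at most 2. Hence $\lambda_{\min}(V^\top V)\ge8\lambda$.

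3. For $\eta>0$, let $h=\min(1/4,\eta/(8\sqrt\lambda))$ and $\mathbb P_i=2\sqrt\lambda\delta_{e_i}+(\cdots)\delta_0$ for $i=1,2$. Give these classes proportions $(1-\varepsilon)/2+h$ and $(1-\varepsilon)/2-h$, in either order. Let $\varepsilon\mathbb Q_0$ put mass $4\sqrt\lambda h$ on the atom of the lighter class and the rest on 0. The targets and the sources coincide, and $\|r\|\le\eta/2$.

Optimising $h$ gives the bound $\min(1,\Gamma_0)$. These ideal instances lie in the unit ball of $\mathbb R^{c+1}$, so the bound also holds for $\Phi_0$.

**The slow term.** If $N<1$, or if $\eta<\varepsilon/n$ (so that $\sigma_+\le1/N$), the previous bound suffices. Otherwise, for a small universal $\kappa>0$, put

$$\tau=\frac\eta{8\varepsilon},\quad a=\min\Big(\kappa\sigma_+,\frac{\bar\rho}4\Big),\quad t=\frac{8\lambda a}\varepsilon,\quad k=\min\Big(\Big\lfloor\frac{c-1}2\Big\rfloor,\Big\lfloor\frac{\bar\rho}{4a}\Big\rfloor\Big).$$

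Then $1/(8n)\le\tau\le1/8$ and $t\le8\kappa\sqrt{8\tau/n}\le\tau$.

Let $f$ be an additional orthonormal atom. For $\theta\in[2]^k$, set $\alpha^*_{j,l}=a\mathbf 1\{\theta_j=l\}$, $\alpha_0^*=\varepsilon$, and

$$\mathbb P_{j,l}=2\sqrt\lambda\,\delta_{e_{j,l}}+\tfrac14\delta_f+\big(\tau+t\mathbf 1\{\theta_j=l\}\big)\delta_{e_0}+(\cdots)\delta_0,$$

$$\varepsilon\mathbb Q_0=\tfrac\varepsilon2\delta_{e_0}+2\sqrt\lambda\,a\sum_{j}\sum_{l\ne\theta_j}\delta_{e_{j,l}}+(\cdots)\delta_0 .$$

Class $c$ receives the remaining proportion. All masses are non-negative because $ka\le\bar\rho/4$. The target does not depend on $\theta$, and $V^\top V\succeq4\lambda I_c$.

Since $4\lambda a=t\varepsilon/2$, every class $(j,l)$ satisfies

$$\langle\Phi(\mathbb P_{j,l}),r\rangle=b:=(\tau+t)\varepsilon/2\le\eta/8 .$$

Thus $r-4bf$ is orthogonal to all columns of $V$, and $\|\Pi r\|\le4b\le\eta/2$.

The divergence between neighbours is at most $2nt^2(1/\tau+4)\lesssim\kappa^2$, so Lemma B.1 gives a risk of at least $ka^2/8$. If $a=\kappa\sigma_+$, this is $\gtrsim\min(c\sigma_+^2,\sigma_+\bar\rho)$. If $a=\bar\rho/4$, it is $\gtrsim\bar\rho^2\ge\min(1,\sigma_+\bar\rho)$, because $\sigma_+\le\rho$. This proves Theorem 4.1(ii). ∎
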